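\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thme}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}

\begin{document}
\title{An Exact Criterion on the Event Times for Global Observer-Based Self-Triggered Boundary Control of a Class of Parabolic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a 1-D reaction-diffusion PDE with known constant coefficients and Robin actuation. The boundary sensor is read, and the held input is updated, only at events separated by a minimal dwell-time. Let $b>0$ be a decay rate that exceeds the open-loop rate and differs from every modal rate. We find a necessary and sufficient condition on a sequence of event times for global exponential stabilization in $L^2$ at rate $b$. When it holds, an explicit observer-based controller attains this rate, with an overshoot that is optimal up to a factor depending only on the plant, $b$, and the dwell-time. The condition yields a self-triggered control (STC) that is global, covers collocated and anti-collocated sensing, and needs no bound on the initial data and no relation between the plant coefficients. With noise-free samples it uses $\ln T/\ln r+O(1)$ events up to time $T$, where $r>1$ solves an explicit spectral equation. Among controllers of this type whose events fall on a periodic clock, this count is minimal up to an additive constant, for almost every initial condition under a Gaussian law. Without a clock we prove a logarithmic lower bound, which has the same constant if only one mode is slower than $b$.
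\end{abstract}

\section{Introduction}
Event-based control saves communication by letting the controller act only at selected instants, called events \cite{HJT}. In \textit{periodic event-triggered control (PETC)} these instants are selected among the ticks of a clock. In \textit{self-triggered control (STC)} each of them is fixed no later than the preceding event. In both cases a \textit{minimal dwell-time (MDT)} keeps the events from accumulating.

Building on \cite{RDEK,RDK}, Rathnayake and Diagne \cite{RD} designed observer-based PETC and STC for boundary control of a reaction-diffusion PDE. Theirs is the work closest to this one. Their PETC converges globally if the clock is fast enough. Their STC is restricted to collocated sensing and is local, since it needs $H^1$ initial data with known bounds. Both designs measure the output continuously, require a large Robin coefficient, and do not allow the decay rate to be prescribed.

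The performance-barrier triggers of \cite{RDCK} lengthen the dwell-times, but they use the full state and keep the condition on the Robin coefficient. The recent observer-based theory of \cite{BBELL} treats bounded input and output operators and continuous measurements. Sampled measurements are handled in \cite{KFS,WF} through sufficient conditions that bound the sampling intervals from above. For periodic sampling, it is known that the period need not be small if the controller is designed for it \cite{Log,Liu,LLW}. We are not aware of a result that determines which event sequences allow stabilization by sampled output feedback, or how few events suffice.

This contribution addresses both questions for the plant of \cite{RD}, with the sensor switched off between events and for a rate $b$ as in Assumption \ref{ass}. To each event sequence with an MDT we attach explicit numbers $\Gamma_j$. Theorem \ref{T1} shows that the rate $b$ is attainable if and only if $\sup_j\Gamma_j<\infty$, and that the best overshoot is comparable to $\exp(\sup_j\Gamma_j)$. One part of $\Gamma_j$ measures the state that stays invisible to the first $j-1$ samples. The other part measures the cost of removing that state with a held input.

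The criterion leads to an STC with geometrically growing dwell-times (Theorem \ref{T2}). It is globally exponentially stable for $L^2$ data in both sensing configurations, including the anti-collocated one left open in \cite{RD}. It allows any positive Robin coefficient, and its events lie on a clock of any period. Theorem \ref{T3} shows that its event count is optimal up to an additive constant, for almost every Gaussian initial condition. The comparison class consists of all clocked controllers that measure only at events, including nonlinear and data-dependent ones.

Our observer and feedback are spectral and replace the backstepping designs of \cite{RD}. The feedback solves a finite moment problem, in the spirit of \cite{FR}. The observer interpolates the output by exponential sums. Related reconstructions of an initial temperature from point samples at geometrically spaced times appear in \cite{DZ,AAK}. The estimates rest on total positivity \cite{Kar}, and the conditioning argument for Theorem \ref{T3} comes from average-case complexity \cite{TWW}.

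\textit{Notation:} The norm and inner product of $L^2(0,1)$ are $\Vert\cdot\Vert$ and $\langle\cdot,\cdot\rangle$, and $u[t]=u(\cdot,t)$. We set $J(\mu,g)=\int_0^ge^{\mu s}ds$. The letters $C,c$ denote positive constants that may change from line to line and depend only on the plant, the rate $b$, and the MDT $h$.

\section{Preliminaries and Problem Statement}
The plant is
\begin{align}
u_t(x,t)&=\varepsilon u_{xx}(x,t)+\lambda u(x,t),\quad x\in(0,1),\label{p1}\\
\theta_1u_x(0,t)&=-\theta_2u(0,t),\qquad u_x(1,t)=-qu(1,t)+U(t),\label{p2}\\
y(t)&=\theta_1u(0,t)+\theta_2u(1,t),\label{p3}
\end{align}
with known $\varepsilon,\lambda,q>0$ and $u[0]\in L^2(0,1)$. The sensor is anti-collocated if $(\theta_1,\theta_2)=(1,0)$ and collocated if $(\theta_1,\theta_2)=(0,1)$. The input is $U(t)=U_j$ on $[t_j,t_{j+1})$, where $t_0=0$.

For comparison, \cite[Theorems 2 and 3]{RD} assume $q>\lambda/2\varepsilon+\theta_1/2$ and continuous access to $y$. They give
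\begin{equation}\label{old}
\Vert u[t]\Vert+\Vert\hat u[t]\Vert\le Me^{-b^*t/2}\sqrt{\Vert u[0]\Vert^2+\Vert\hat u[0]\Vert^2+m(0)}
\end{equation}
for some $M,b^*>0$, where $\hat u$ is the observer state and $m(0)>0$ initializes the trigger. For the PETC, the clock period must not exceed a certain $\tau$. For the STC, one needs $\theta_2=1$, $u[0],\hat u[0]\in H^1(0,1)$, and known bounds on $\Vert u[0]\Vert$ and $\Vert u_x[0]\Vert$.

Fix any $h>0$. A \textit{schedule} is a sequence $\{t_j\}_{j\ge0}$ with $t_0=0$ and dwell-times $g_j:=t_j-t_{j-1}\ge h$. An \textit{event-based controller} is a sequence of Borel maps that compute $U_j$ and $t_{j+1}\in[t_j+h,\infty]$ from $y(t_1),\dots,y(t_j)$. In particular, $U_0$ and $t_1$ are constants. The controller is \textit{clocked} if its finite event times are multiples of $h$. We write $N(T)=\#\{j\ge1:t_j\le T\}$.

The operator $-\varepsilon\partial_x^2-\lambda$ with the homogeneous conditions \eqref{p2} has eigenvalues $\mu_k=\varepsilon\omega_k^2-\lambda$, $k\ge1$, and an orthonormal basis of eigenfunctions $\phi_k$:
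\begin{align*}
\theta_1=1:&\quad\phi_k\propto\cos\omega_kx,\quad\omega_k\tan\omega_k=q,\quad(k-1)\pi<\omega_k<(k-\tfrac12)\pi,\\
\theta_2=1:&\quad\phi_k\propto\sin\omega_kx,\quad\omega_k\cot\omega_k=-q,\quad(k-\tfrac12)\pi<\omega_k<k\pi.
\end{align*}
Hence
\begin{equation}\label{gap}
\mu_l-\mu_k\ge\frac{\varepsilon\pi^2}{4}\,l(l-k),\qquad l>k.
\end{equation}
Put $\beta_k=\varepsilon\phi_k(1)$ and $c_k=\theta_1\phi_k(0)+\theta_2\phi_k(1)$. Before normalization, the eigenfunctions have modulus $\omega_k/\sqrt{\omega_k^2+q^2}$ at $x=1$, and their norms tend to $1/\sqrt2$. Thus $c\le|\beta_k|,|c_k|\le C$.

The plant has a unique solution in $C^0(\mathbb R_+;L^2(0,1))$ that is classical between events \cite[Proposition 1]{RD}. Its modes $z_k=\langle u,\phi_k\rangle$ satisfy
\begin{equation}\label{modes}
z_k(t)=e^{-\mu_kt}\Big(z_k(0)+\beta_k\int_0^te^{\mu_ks}U(s)ds\Big).
\end{equation}
For $t>0$ we have $z_k(t)=O(k^{-2})$, so that $y(t)=\sum_kc_kz_k(t)$. For $f\in L^2(0,1)$, we denote by $f[t]$ the solution with initial condition $f$ and $U=0$, and call its output the \textit{free output} of $f$.

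\begin{ass}[Choice of the decay rate]\label{ass}
The rate $b$ satisfies $b>\max\{0,\mu_1\}$ and $b\ne\mu_k$ for all $k$. We let $p\ge1$ be the number of eigenvalues below $b$.
\end{ass}

This does not restrict the plant, and every desired rate is exceeded by some such $b$.

\section{Admissible Event Times and Self-triggered Control (STC)}

\subsection{Admissible Event Times}
Fix a schedule. For $j\ge1$, let $\chi_j=\sum_{k\le j}\chi_{jk}\phi_k$ be the profile with $\chi_{jj}=1$ whose free output
\begin{equation}\label{chi}
y_j(t)=\sum_{k\le j}c_k\chi_{jk}e^{-\mu_kt}\quad\text{vanishes at }t_1,\dots,t_{j-1}.
\end{equation}
Between events, the observer $\hat u$ is a copy of \eqref{p1}-\eqref{p3} with the same input. Its output is $\hat y$ and its modes are $\hat z_k$. At $t_j$, $j\ge1$, it is corrected by
\begin{equation}\label{obs}
\hat u[t_j]=\hat u[t_j^-]+\xi_j\chi_j[t_j],\qquad\xi_j=\frac{y(t_j)-\hat y(t_j^-)}{y_j(t_j)}.
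\end{equation}
For $j\ge0$, define a $p\times p$ matrix $B_j$ and the control input by
\begin{equation}\label{law}
(B_j)_{kl}=\int_{t_{j+l-1}}^{t_{j+l}}e^{\mu_k(s-t_j)}ds,\qquad U_j=-\sum_{k=1}^p(B_j^{-1})_{1k}\frac{\hat z_k(t_j)}{\beta_k}.
\end{equation}
Thus $U_j$ is the first of $p$ held values that would bring $\hat z_1,\dots,\hat z_p$ to zero at $t_{j+p}$.

The criterion is expressed through
\begin{equation}\label{PhiA}
\Phi_j=\sum_{k=1}^j\mu_kg_{j+1-k},\qquad A_l(g)=\frac{J(-\mu_{l+1},g)}{J(\mu_l,g)},
\end{equation}
and
\begin{equation}\label{Gam}
\Gamma_j=bt_{j+p}-\Phi_j+\sum_{l=1}^p\ln A_l(g_{j+l}),\qquad\Gamma^*=\sup_{j\ge1}\Gamma_j.
\end{equation}

\begin{thme}[Results for an arbitrary schedule]\label{T1}
Let Assumption \ref{ass} hold, and take either sensing configuration and any schedule with MDT $h$. Then the controller \eqref{chi}-\eqref{law} is well defined, and the closed loop has a unique solution for all $u[0],\hat u[0]\in L^2(0,1)$. Moreover:
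\begin{enumerate}
\item[R1:] If $\Gamma^*<\infty$, then for all $t\ge0$,
\begin{equation}\label{ges}
\Vert u[t]\Vert+\Vert\hat u[t]\Vert\le Ce^{\Gamma^*}e^{-bt}\big(\Vert u[0]\Vert+\Vert\hat u[0]\Vert\big).
\end{equation}
\item[R2:] Suppose that some event-based controller using this schedule achieves $\Vert u[t]\Vert\le Me^{-bt}$ for all $t\ge0$ whenever $\Vert u[0]\Vert\le1$. Then $\Gamma^*<\infty$ and $M\ge ce^{\Gamma^*}$.
\item[R3:] If $g_j\le H$ for all $j$, then $\Gamma^*<\infty$. If in addition \eqref{obs} uses noisy samples $y(t_j)+\varrho_j$, then \eqref{ges} holds with $C_H\sup_j|\varrho_j|$ added on the right, where $C_H$ depends only on the plant, $b$, $h$, and $H$.
\end{enumerate}
\end{thme}
\noindent Appendix A contains the proof.

\subsection{Self-triggered Control (STC)}
Let $\kappa_l=\max\{\mu_l,0\}+\min\{\mu_{l+1},0\}$, which is the point of $[\mu_l,\mu_{l+1}]$ closest to zero. Define $r,r_0\in(1,\infty)$ by
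\begin{equation}\label{root}
\sum_{k=1}^\infty(\mu_k-b)r^{1-k}=\sum_{l=1}^p(b-\kappa_l)r^l,\qquad\sum_{k=1}^\infty(\mu_k-b)r_0^{1-k}=0.
\end{equation}
To see that these roots exist and are unique, put
\begin{equation}\label{ad}
a_d=b-\kappa_d\quad(1\le d\le p),\qquad a_d=b-\mu_{1-d}\quad(d\le0).
\end{equation}
Then $a_d>0$ for $d\ge1-p$ and $a_d<0$ for $d\le-p$. For $P\in\{0,p\}$, the function $R\mapsto R^{p-1}\sum_{d\le P}a_dR^d$ is therefore strictly increasing on $(1,\infty)$. It tends to $-\infty$ as $R\downarrow1$ and is positive for large $R$. Its zero is $r$ for $P=p$ and $r_0$ for $P=0$, and $r<r_0$.

For a design parameter $\gamma>0$, the self-triggering rule is
\begin{equation}\label{stc}
t_{j+1}=t_j+h\big\lceil1+\gamma r^{j+1}\big\rceil,\qquad t_0=0.
\end{equation}

\begin{thme}[Results under STC]\label{T2}
Let $\varepsilon,\lambda,q,h,\gamma>0$ be arbitrary, let Assumption \ref{ass} hold, and take either sensing configuration. With noise-free samples, the STC \eqref{chi}-\eqref{law},\eqref{stc} has the following properties:
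\begin{enumerate}
\item[R1:] The events are multiples of $h$ and are at least $2h$ apart. The output is read only at the events.
\item[R2:] It holds that $\Gamma^*<\infty$. Hence the closed loop satisfies \eqref{ges} for all $u[0],\hat u[0]\in L^2(0,1)$.
\item[R3:] As $T\to\infty$, $N(T)=\ln T/\ln r+O(1)$.
\end{enumerate}
\end{thme}
\noindent Appendix B contains the proof. Unlike \eqref{old}, the estimate \eqref{ges} has a prescribed rate and no offset $m(0)$.

The waiting times in \eqref{stc} do not depend on the measurements. The next theorem limits what such a dependence could gain.

\begin{thme}[Minimal number of events]\label{T3}
Let Assumption \ref{ass} hold, and take either sensing configuration and any event-based controller with MDT $h$. Let the $z_k(0)$ be independent centered Gaussian variables with standard deviations $\sigma_k\ge2^{-k}$, where $\sum_k\sigma_k^2<\infty$. For almost every $u[0]$ such that $\sup_te^{bt}\Vert u[t]\Vert<\infty$, there is a finite $K_0$, depending on $u[0]$, for which the following hold for all $T\ge1$:
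\begin{enumerate}
\item[R1:] $N(T)\ge\ln T/\ln r_0-K_0$.
\item[R2:] If the controller is clocked, or if $p=1$, then $N(T)\ge\ln T/\ln r-K_0$.
\end{enumerate}
\end{thme}
\noindent Appendix C contains the proof.

\begin{rmk}\rm
Theorem \ref{T3} does not apply to controllers that measure continuously. We do not know whether its R2 holds without a clock when $p\ge2$. For $\sigma_k=2^{-k}$, every $H^1$ ball around zero has positive probability, so the a priori bounds used in \cite{RD} would not lower the count.
\end{rmk}

\begin{rmk}\rm
The logarithmic count relies on an exact model and exact samples. Capping the waiting time in \eqref{stc} at any $H\ge h$ keeps the rate $b$ and gives robustness to measurement noise, by R3 of Theorem \ref{T1}. Also, \eqref{law} uses only $t_0,\dots,t_{j+p}$. Hence \eqref{ges} holds along the realized schedule for any data-dependent trigger with MDT $h$ that fixes $t_{j+p}$ by time $t_j$ and keeps $\Gamma^*$ finite.
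\end{rmk}

\begin{rmk}\rm
For strong reaction, the optimal count is about $p\ln T$. Indeed, let $\lambda\to\infty$ with the other data fixed, and put $R=e^{x/p}$, $x>0$. Since $\omega_k=k\pi+O(1)$, convergence of Riemann sums gives
\[
\frac{\sum_{d\le p}a_dR^d}{p(\lambda+b)}\to\int_0^\infty(1-s^2)e^{-xs}ds+\int_0^1(1-s^2)e^{xs}ds=\frac{2e^x(x-1)}{x^3}.
\]
The limit changes sign at $x=1$, so $p\ln r\to1$.
\end{rmk}

\section{Numerical Example}
We evaluate \eqref{root} for the coefficients $\varepsilon=0.001$, $\lambda=0.01$, $q=5.1$ of \cite{RD} and the rate $b=0.01$. The eigenvalues below are rounded, and no time-domain simulation is involved.
\begin{center}
\begin{tabular}{lccccc}
\hline
Sensing&$\mu_1$&$\mu_2$&$\mu_3$&$p$&$r$\\\hline
Collocated&$-0.0029$&$0.0198$&$0.0606$&$1$&between $2.3$ and $2.4$\\
Anti-collocated&$-0.0083$&$0.0063$&$0.0379$&$2$&between $1.9$ and $2.0$\\\hline
\end{tabular}
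\end{center}
Both plants are open-loop unstable, and the second violates $q>\lambda/2\varepsilon+\theta_1/2$. In the long run, a tenfold extension of the horizon costs on average fewer than three further events in the first case and fewer than four in the second.

\section{Conclusions}
For a reaction-diffusion PDE that is sensed and actuated only at events, we have characterized the schedules with an MDT that allow stabilization at a rate satisfying Assumption \ref{ass}. The characterization gives a global STC for both sensing configurations, free of the assumptions on the coefficients and initial data made in \cite{RD}. Among clocked event-based controllers, its event count is almost surely minimal up to an additive constant. The exact constant for unclocked, data-dependent triggers with several slow modes remains open.

\section*{Appendix}

\noindent\textbf{A. Proof of Theorem \ref{T1}}

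The proof uses four lemmas. The first is known: positivity is classical \cite{Kar}, the ratio $\rho_n$ is a non-collision probability for Brownian motions with drift \cite{BBO}, and related bounds are in \cite{KT}. We include a short proof.

\begin{lem}\label{L1}
Let $\nu_1<\dots<\nu_n$, $s_1<\dots<s_n$, and $\rho_n=\det(e^{\nu_ks_i})\exp(-\sum_k\nu_ks_k)$. Then $0<\rho_n\le1$. If all gaps $s_{i+1}-s_i$ are at least $\eta>0$, then $\rho_n\ge\prod_{k<l}(1-e^{-\eta(\nu_l-\nu_k)})$.
\end{lem}
\noindent\textbf{Proof of Lemma \ref{L1}.} The ratio is unchanged if all $\nu_k$, or all $s_i$, are shifted equally. Factor $e^{\nu_1s_i}$ out of row $i$, subtract consecutive rows, and write the differences as integrals. This gives
\[
\rho_n=\int\rho_{n-1}(\nu_2,\dots,\nu_n;s_2-x_2,\dots,s_n-x_n)\prod_{k=2}^n(\nu_k-\nu_1)e^{-(\nu_k-\nu_1)x_k}dx_k,
\]
over the region $0<x_k<s_k-s_{k-1}$. Starting from $\rho_1=1$, induction shows that $0<\rho_n\le1$ and that $\rho_n$ is nondecreasing in each gap. When all gaps equal $\eta$, the Vandermonde formula gives the stated product. \hfill$\blacksquare$

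By \eqref{gap}, $\sum_{k<l}e^{-\eta(\mu_l-\mu_k)}<\infty$, and so
\[
\delta(\eta):=\prod_{1\le k<l<\infty}\big(1-e^{-\eta(\mu_l-\mu_k)}\big)>0.
\]
Define the \textit{dominant term} of a minor of $(e^{-\mu_kt_i})$ as the product of entries that pairs increasing eigenvalues with decreasing times. By Lemma \ref{L1}, the modulus of every such minor lies between $\delta(h)$ and $1$ times its dominant term, and its sign depends only on its size. The lemma also shows that a nonzero sum of $n$ real exponentials has at most $n-1$ real zeros.

\begin{lem}\label{L2}
(i) The profile $\chi_j$ exists and is unique, $y_j(t_j)\ne0$, and $\Vert\chi_j\Vert\le C$. The numbers $c_k\chi_{jk}$, $k\le j$, alternate strictly in sign, and
\begin{equation}\label{hid}
|\chi_{jk}|e^{-\mu_kt_j}\le Ce^{-\Phi_j},\qquad|\chi_{j1}|e^{-\mu_1t_j}\ge ce^{-\Phi_j}.
\end{equation}
(ii) For $f\in L^2(0,1)$, there is a unique $v^n\in\mathrm{span}\{\phi_1,\dots,\phi_n\}$ whose free output equals that of $f$ at $t_1,\dots,t_n$. It satisfies $\Vert v^n\Vert\le C\Vert f\Vert$ and $v^n\to f$ as $n\to\infty$.
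\end{lem}
\noindent\textbf{Proof of Lemma \ref{L2}.} Existence, uniqueness, and $y_j(t_j)\ne0$ hold because no minor vanishes. Write $\Delta_l=\mu_{l+1}-\mu_l$.

(i) Let $V_k$ be the minor with times $t_1,\dots,t_{j-1}$ and modes $\{1,\dots,j\}\setminus\{k\}$. Cramer's rule gives $c_k\chi_{jk}=(-1)^{j-k}c_jV_k/V_j$, so the signs alternate. Comparing dominant terms, we get
\[
c\le|\chi_{jk}|\exp\Big(\sum_{l=k}^{j-1}\Delta_lt_{j-l}\Big)\le C.
\]
Since $t_{j-l}\ge h$, it follows that $|\chi_{jk}|\le Ce^{-h(\mu_j-\mu_k)}$, and thus $\Vert\chi_j\Vert\le C$. Summation by parts gives
\[
\mu_kt_j+\sum_{l=k}^{j-1}\Delta_lt_{j-l}=\Phi_j+\sum_{l<k}\Delta_l(t_j-t_{j-l}),
\]
which proves \eqref{hid}.

(ii) Take $k\le n<m$. In the minor with times $t_1,\dots,t_n$ and modes $1,\dots,n$, replacing mode $k$ by mode $m$ multiplies the dominant term by
\[
\exp\Big(-\sum_{l=k}^{n-1}\Delta_lt_{n+1-l}-(\mu_m-\mu_n)t_1\Big)\le e^{-h(\mu_m-\mu_k)}.
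\]
By Cramer's rule,
\[
\sum_{k\le n}|\langle v^n-f,\phi_k\rangle|\le C\Vert f\Vert\sum_{k\le n<m}e^{-h(\mu_m-\mu_k)}.
\]
The last sum is bounded and tends to zero, which proves both claims. \hfill$\blacksquare$

In the next two lemmas $j$ is fixed, and we write
\[
B=B_j,\quad s_l=t_{j+l}-t_j,\quad I_l=[s_{l-1},s_l],\quad\mathcal A_i=\prod_{l\le i}A_l(g_{j+l}).
\]

\begin{lem}\label{L3}
The matrix $B$ is invertible and $|(B^{-1})_{ik}|\le C\mathcal A_i$. The entries $\alpha_k=(B^{-1})_{pk}$ alternate strictly in sign, and
\begin{equation}\label{alpha}
|\alpha_1|\ge c\mathcal A_p,\qquad\Big|\sum_{k\le p}\alpha_k\Big|\ge c\mathcal A_p,\qquad|\alpha_k|e^{\mu_ks_p}\le C.
\end{equation}
\end{lem}
\noindent\textbf{Proof of Lemma \ref{L3}.} A minor of $B$ is the integral of the corresponding minor of $(e^{\mu_kx_l})$ over $x_l\in I_l$. By Lemma \ref{L1}, it is positive and at most the product of its diagonal entries.

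For a lower bound, restrict to $x_l\ge s_{l-1}+h/2$. The $x_l$ are then at least $h/2$ apart, so Lemma \ref{L1} applies with the factor $\delta(h/2)$. The restriction reduces each diagonal entry by at most a constant factor, because $J(\mu,g)\le(1+e^{\mu h/2})J(\mu,g-h/2)$ for $g\ge h$. Thus every minor of $B$ lies between $c$ and $1$ times the product of its diagonal entries.

The entries $B_{kl}$ increase with $k$. Hence, among the minors obtained by deleting column $i$ and one row, the diagonal product is largest when row $1$ is deleted. Cramer's rule now gives the alternation of signs, $|(B^{-1})_{ik}|\le CQ_i$, and $|\alpha_1|\ge cQ_p$, where
\[
Q_i=\frac1{B_{ii}}\prod_{l<i}\frac{B_{l+1,l}}{B_{ll}}=\frac{\mathcal A_i}{J(-\mu_{i+1},g_{j+i})}.
\]
The second equality follows from $B_{ll}=e^{\mu_ls_{l-1}}J(\mu_l,g_{j+l})$ and $B_{l+1,l}=e^{\mu_{l+1}s_l}J(-\mu_{l+1},g_{j+l})$. We have $Q_i\le C\mathcal A_i$ since $g_{j+i}\ge h$, and $Q_p\ge\mu_{p+1}\mathcal A_p$ since $\mu_{p+1}>0$.

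Next, $(\det B)\sum_k\alpha_k$ is the determinant of $B$ with its last column replaced by ones. That column is $(e^{\mu_kx_0})_k$ with $x_0=0$. Move it to the front and restrict the other variables as above. The modulus of the determinant is then at least $c\prod_{l<p}B_{l+1,l}$, so $|\sum_k\alpha_k|\ge cQ_p$.

Finally, $B_{l+1,l}/B_{ll}\le e^{(\mu_{l+1}-\mu_l)s_{p-1}}$ for $l<p$. Therefore
\[
|\alpha_k|\le\frac C{B_{pp}}\prod_{l=k}^{p-1}\frac{B_{l+1,l}}{B_{ll}}\le\frac{Ce^{(\mu_p-\mu_k)s_{p-1}}}{e^{\mu_ps_p}J(-\mu_p,h)}\le Ce^{-\mu_ks_p}.
\]
This proves \eqref{alpha}. \hfill$\blacksquare$

\begin{lem}\label{L4}
For $j\ge1$, let $\Lambda_j(f)=\sum_{k\le p}\alpha_k\langle f,\phi_k\rangle/\beta_k$. This functional depends only on $g_{j+1},\dots,g_{j+p}$. Every solution whose input is held on the schedule and which obeys $\Vert u[t]\Vert\le Ke^{-bt}$ satisfies
\begin{equation}\label{up}
|\Lambda_j(u[t_j])|\le CKe^{-bt_{j+p}}.
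\end{equation}
On the other hand,
\begin{equation}\label{low}
|\Lambda_j(\chi_j[t_j])|\ge ce^{-\Phi_j}\mathcal A_p=ce^{\Gamma_j}e^{-bt_{j+p}}.
\end{equation}
\end{lem}
\noindent\textbf{Proof of Lemma \ref{L4}.} By \eqref{modes}, $e^{\mu_ks_p}z_k(t_{j+p})-z_k(t_j)=\beta_k\sum_lB_{kl}U_{j+l-1}$ for $k\le p$. Hence
\[
\Lambda_j(u[t_j])=\sum_{k\le p}\alpha_ke^{\mu_ks_p}\frac{z_k(t_{j+p})}{\beta_k}-U_{j+p-1}.
\]
By \eqref{alpha}, the sum has modulus at most $CKe^{-bt_{j+p}}$. The same bound holds for $U_{j+p-1}$, because $\mu_{p+1}>b$ and
\[
\beta_{p+1}J(-\mu_{p+1},g_{j+p})U_{j+p-1}=z_{p+1}(t_{j+p})-e^{-\mu_{p+1}g_{j+p}}z_{p+1}(t_{j+p-1}).
\]
This proves \eqref{up}.

For \eqref{low}, put $w_k=c_k\chi_{jk}e^{-\mu_kt_j}$, with $w_k=0$ for $k>j$. Then
\begin{equation}\label{pair}
\Lambda_j(\chi_j[t_j])=\sum_{k\le p}\frac{\alpha_kw_k}{\beta_kc_k}.
\end{equation}

\textit{Collocated case.} Here $\beta_kc_k>0$, while $\alpha_k$ and $w_k$ both alternate. All nonzero terms of \eqref{pair} thus have the same sign. The first term alone gives \eqref{low}, by \eqref{hid} and \eqref{alpha}.

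\textit{Anti-collocated case.} Now the terms of \eqref{pair} alternate, and we must exclude cancellation. Let $D(s)=q\cos\omega-\omega\sin\omega$ with $\varepsilon\omega^2=\lambda-s$. This is an entire function of order $1/2$ whose zeros are the $-\mu_k$. Using $q=\omega_k\tan\omega_k$, we compute
\[
D'(-\mu_k)=\frac{\int_0^1\cos^2(\omega_kx)dx}{\varepsilon\cos\omega_k}=\frac1{\beta_kc_k}.
\]
Hadamard's theorem gives $D(s)=q\prod_l(s+\mu_l)/(\lambda+\mu_l)$. With $D_n=q/\prod_{l\le n}(\lambda+\mu_l)>0$, it follows that
\begin{equation}\label{had}
\frac1{\beta_kc_k}=\lim_{n\to\infty}D_n\prod_{l\le n,\,l\ne k}(\mu_l-\mu_k).
\end{equation}

Fix $n\ge\max\{j,p\}$. For $k,m\le n$, consider
\[
\sum_{i=1}^n\prod_{l<i}(\mu_l-\mu_m)\prod_{i<l\le n}(\mu_l-\mu_k).
\]
If $k\ne m$, this sum telescopes to zero after multiplication by $\mu_k-\mu_m$. If $k=m$, only the term $i=k$ survives. Consequently
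\begin{equation}\label{lag}
\sum_{k\le p}\alpha_kw_k\prod_{l\le n,\,l\ne k}(\mu_l-\mu_k)=\sum_{i=1}^pF_iY_i,
\end{equation}
where
\[
F_i=\sum_{m\le p}\alpha_m\prod_{l<i}(\mu_l-\mu_m),\qquad Y_i=\sum_{k\le j}w_k\prod_{i<l\le n}(\mu_l-\mu_k),
\]
and we used $F_i=0$ for $i>p$. We show that for $i\le p$, $F_i$ has the sign of $\alpha_1$ and $Y_i$ has the sign of $w_1$.

Let $\psi(s)=\sum_m\alpha_me^{\mu_ms}$. Its integrals over $I_1,\dots,I_{p-1}$ vanish, so it has $p-1$ positive zeros. By Rolle's theorem, $\prod_{l<i}(\mu_l-\partial_s)\psi$ has at least $p-i$ positive zeros. As a sum of $p-i+1$ exponentials, it has no others. Its value $F_i$ at $s=0$ therefore has the sign that it takes near $-\infty$. This is the sign of $\alpha_i\prod_{l<i}(\mu_l-\mu_i)$, which is that of $\alpha_1$.

Similarly, $Y_i$ is the value at $t_j$ of $\prod_{i<l\le n}(\partial_t+\mu_l)y_j$. Apply the factors in the order $l=n,n-1,\dots,i+1$. We claim that at each stage, the number of zeros in $(-\infty,t_{j-1}]$ is one less than the number of exponentials. This holds for $y_j$ by \eqref{chi}. For $l>j$, the current function times $e^{\mu_lt}$ tends to zero at $-\infty$, so Rolle's theorem loses no zero, and no exponential is removed. For $l\le j$, one exponential is removed and at most one zero is lost. This proves the claim. The final function thus has no zero in $(t_{j-1},\infty)$, and $Y_i$ has the sign that it takes near $+\infty$. This is the sign of $w_1$.

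It follows that the modulus of \eqref{lag} is at least
\[
|F_1Y_1|=\Big|\sum_m\alpha_m\Big|\,|w_1|\prod_{l=2}^n(\mu_l-\mu_1).
\]
Multiply by $D_n$ and let $n\to\infty$. By \eqref{pair} and \eqref{had},
\[
|\Lambda_j(\chi_j[t_j])|\ge\Big|\sum_m\alpha_m\Big|\frac{|w_1|}{|\beta_1c_1|}.
\]
Now \eqref{hid} and \eqref{alpha} give \eqref{low}. \hfill$\blacksquare$

We return to Theorem \ref{T1}. By Lemmas \ref{L2} and \ref{L3} the controller is well defined, and the closed-loop solution is obtained one interval at a time.

\textit{Proof of R1.} Let $E_0=\Vert u[0]\Vert+\Vert\hat u[0]\Vert$ and $v^n=\sum_{1\le j\le n}\xi_j\chi_j$. On $[t_n,t_{n+1})$, the observer coincides with the solution that starts from $\hat u[0]+v^n$ and is driven by $U$. By induction from \eqref{chi} and \eqref{obs}, $v^n$ and $u[0]-\hat u[0]$ have the same free output at $t_1,\dots,t_n$. Since $\xi_n=\langle v^n,\phi_n\rangle$, Lemma \ref{L2} gives
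\begin{equation}\label{xi}
|\xi_n|\le\Vert v^n\Vert\le CE_0,\qquad\hat u[0]+v^n\to u[0].
\end{equation}

We next decompose the input. Put $f^0=\hat u[0]$ and $f^j=\xi_j\chi_j$ for $j\ge1$. Let $U^j(t)$ vanish outside $[t_j,t_{j+p})$, and let its values on the $p$ holding intervals there be the entries of $-B_j^{-1}(\langle f^j[t_j],\phi_k\rangle/\beta_k)_{k\le p}$. Then $W^n=\sum_{j\le n}U^j$ satisfies
\begin{equation}\label{mom}
\langle\hat u[0]+v^n,\phi_k\rangle+\beta_k\int_0^\infty e^{\mu_ks}W^n(s)ds=0,\qquad k\le p.
\end{equation}
We claim that $U=W^n$ on $[0,t_{n+1})$. By induction, this holds on $[0,t_n)$, where $U^n$ vanishes. By \eqref{mom}, the input $W^n$ then steers the first $p$ modes of $\hat u[t_n]$ to zero at $t_{n+p}$. Since $B_n$ is invertible, the value of $W^n$ on $[t_n,t_{n+1})$ is the $U_n$ of \eqref{law}. This proves the claim. Hence $U=\sum_jU^j$, and
\begin{equation}\label{back}
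\hat z_k(t)=-\beta_k\int_t^\infty e^{\mu_k(s-t)}W^n(s)ds,\qquad k\le p,\quad t\in[t_n,t_{n+1}).
\end{equation}

To bound the input, note that $J(\mu_l,g)\le e^{bg}/b$ for $l\le p$. Thus
\begin{equation}\label{mono}
e^{bg}A_l(g)\ge c,\qquad l\le p,\quad g\ge h.
\end{equation}
Define $\Gamma_0$ by \eqref{Gam} with $\Phi_0=0$. From \eqref{mono}, $A_1(g)\le e^{-\mu_1g}$, and $A_{l+1}(g)\le A_l(g)$, we get $-C\le\Gamma_0\le\Gamma_1+C$. For $j\ge0$, $1\le i\le p$, and $t\in[t_{j+i-1},t_{j+i})$, Lemma \ref{L3} and the estimates \eqref{hid}, \eqref{xi}, \eqref{mono} yield
\[
e^{bt}|U^j(t)|\le CE_0e^{bt_{j+i}-\Phi_j}\prod_{l\le i}A_l(g_{j+l})\le CE_0e^{\Gamma_j}.
\]
At most $p$ of the $U^j$ are nonzero at any time. Therefore
\begin{equation}\label{env}
|U(t)|+|W^n(t)|\le Ce^{\Gamma^*}E_0e^{-bt}\qquad\text{for all }t\text{ and }n.
\end{equation}

For $k\le p$ we have $\mu_k<b$, so we may let $n\to\infty$ in \eqref{mom} by dominated convergence. With \eqref{xi} and \eqref{modes}, this gives $z_k(t)=-\beta_k\int_t^\infty e^{\mu_k(s-t)}U(s)ds$. By \eqref{back} and \eqref{env}, we obtain $|z_k(t)|+|\hat z_k(t)|\le Ce^{\Gamma^*}E_0e^{-bt}$ for $k\le p$.

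For $k>p$ and $t\in[t_n,t_{n+1})$, \eqref{modes} and \eqref{env} give
\[
e^{bt}\big(|z_k(t)|+|\hat z_k(t)|\big)\le|z_k(0)|+|\langle\hat u[0]+v^n,\phi_k\rangle|+\frac{Ce^{\Gamma^*}E_0}{\mu_k-b}.
\]
Taking $\ell^2$ norms in $k$, and using \eqref{xi} and $\Gamma^*\ge-C$, we arrive at \eqref{ges}.

\textit{Proof of R2.} Fix $j\ge1$ and run the given controller from the two initial conditions $\pm\chi_j/\Vert\chi_j\Vert$. By \eqref{chi} and induction, the two runs have the same samples at $t_1,\dots,t_{j-1}$ and the same input on $[0,t_j)$. Half their difference is a solution whose input is held on the schedule. Its norm is at most $Me^{-bt}$, and its state at $t_j$ is $\chi_j[t_j]/\Vert\chi_j\Vert$. Lemma \ref{L4} and $\Vert\chi_j\Vert\le C$ give $e^{\Gamma_j}\le CM$.

\textit{Proof of R3.} In $bt_j-\Phi_j=\sum_{k\le j}(b-\mu_k)g_{j+1-k}$, at most $p$ terms are positive. These terms and the rest of $\Gamma_j$ are bounded when $h\le g_j\le H$, so $\Gamma^*<\infty$.

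By linearity, it remains to treat zero initial data and $|\varrho_j|\le1$. On $[t_n,t_{n+1})$ we then have $\hat u[t]-u[t]=v^n[t]$, where the free output of $v^n$ equals $\varrho_i$ at $t_i$ for $i\le n$. By Cramer's rule and comparison of dominant terms, $\varrho_{n+1-m}$ contributes at most $Ce^{-E_{km}}$ in modulus to the $k$th mode of $v^n[t_n]$, where
\[
E_{km}=\sum_{l=2}^m\mu_{\max\{k,l\}}g_{n+2-l}+\sum_{l=m+1}^k(\mu_k-\mu_{l-1})g_{n+2-l}.
\]
At most $p$ terms here are negative, and each is at least $-|\mu_1|H$. Keeping the term $l=\max\{k,m\}$ and using \eqref{gap}, we find $E_{km}\ge c\max\{k,m\}-C_H$. Summation over $k$ and $m$ gives $\Vert v^n[t_n]\Vert\le C_H$. As the dwell-times are at most $H$, $\Vert\hat u[t]-u[t]\Vert\le C_H$ for all $t$.

The observer jumps $f^j[t_j]$ are therefore bounded by $C_H$. The decomposition of $U$ and the identity \eqref{back} hold for any values of the $\xi_j$. By Lemma \ref{L3}, $|U|$ and $|W^n|$ are at most $C_H$. Since $W^n$ vanishes after $t_n+pH$, \eqref{back} bounds $\hat z_k$ for $k\le p$. For $k>p$, \eqref{modes} gives $|z_k|\le C_H/\mu_k$. Together with the bound on $\hat u-u$, this proves R3. \hfill$\blacksquare$

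\medskip
\noindent\textbf{B. Proof of Theorem \ref{T2}}

By \eqref{stc}, $g_m=h\gamma r^m+h\vartheta_m$ with $1\le\vartheta_m<2$, and $g_m/h$ is an integer. This gives R1 and R3.

For $g\ge h$, we have $J(-|\mu|,h)\le e^{-\max\{\mu,0\}g}J(\mu,g)\le g$. Hence $|\ln A_l(g)+\kappa_lg|\le C+\ln(1+g)$ for $l\le p$. With the coefficients \eqref{ad}, every schedule therefore satisfies
\begin{equation}\label{lin}
\Big|\Gamma_j-\sum_{d=1-j}^pa_dg_{j+d}\Big|\le C+p\ln(1+t_{j+p}).
\end{equation}
For the schedule \eqref{stc}, the right side is $O(j)$. Since $\sum_{d\le p}a_dr^d=0$,
\[
\sum_{d=1-j}^pa_dr^{j+d}=\sum_{n\ge0}(\mu_{j+1+n}-b)r^{-n}=O(j^2).
\]
Furthermore,
\[
\sum_{d=1-j}^pa_d\vartheta_{j+d}\le C-\sum_{k=p+1}^j(\mu_k-b)\le C-cj^3.
\]
Thus $\Gamma_j\to-\infty$, and R2 follows from Theorem \ref{T1}. \hfill$\blacksquare$

\medskip
\noindent\textbf{C. Proof of Theorem \ref{T3}}

We begin with a deterministic bound on the growth of a schedule.

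\begin{lem}\label{L5}
Let $(P,R)$ be $(p,r)$ or $(0,r_0)$. Suppose that a schedule satisfies, for some $K$ and all $j\ge1$,
\begin{equation}\label{ren}
\sum_{d=1-j}^Pa_dg_{j+d}\le K\big(j+\ln(1+t_{j+P})\big).
\end{equation}
Then $t_j=O(R^j)$, and hence $N(T)\ge\ln T/\ln R-O(1)$.
\end{lem}
\noindent\textbf{Proof of Lemma \ref{L5}.} Multiply \eqref{ren} by $R^{-j}$ and sum over $1\le j\le n$. The left side becomes
\[
\sum_{m=1}^{n+P}g_mR^{-m}\sum_{d=m-n}^{\min\{P,m-1\}}a_dR^d.
\]
The terms with $m\le P$ are bounded uniformly in $n$. For $m>P$ the inner sum is positive, because $\sum_{d\le P}a_dR^d=0$ and $a_d$ changes sign once, from negative to positive. The term $m=n+P$ equals $a_Pg_{n+P}R^{-n}$.

Put $G_n=\max_{m\le n}g_mR^{-m}$. For $j\le n$ we have $t_{j+P}\le CG_{n+P}R^j$. Hence, for some $K'$ independent of $n$,
\[
g_{n+P}R^{-(n+P)}\le K'\big(1+\ln(1+G_{n+P})\big).
\]
Since $G_n$ is nondecreasing, after enlarging $K'$ we get $G_n\le K'(1+\ln(1+G_n))$ for all $n$. So $G_n$ is bounded, and $t_j=O(R^j)$. \hfill$\blacksquare$

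We now prove the theorem. The variables $\zeta_k=z_k(0)/\sigma_k$ are independent standard Gaussians. Let $\mathcal F_n$ be the $\sigma$-algebra generated by the first $n$ samples, or by all samples if there are fewer. It determines $t_1,\dots,t_{n+1}$ and the input on $[0,t_{n+1})$.

After the known response to the input is subtracted, the $i$th sample is the linear functional of $\zeta$ with coefficient vector $(\sigma_kc_ke^{-\mu_kt_i})_k$. This vector is $\mathcal F_{i-1}$-measurable. Conditioning on one sample at a time, we see that on $\{t_n<\infty\}$ the law of $\zeta$ given $\mathcal F_n$ is Gaussian. Its covariance is the orthogonal projection in $\ell^2$ onto the complement of the first $n$ coefficient vectors. By \eqref{chi}, the vector $(\chi_{n+1,k}/\sigma_k)_k$ lies in this complement, and by Lemma \ref{L2} its norm is at most $C2^n$.

Let $L$ be a fixed bounded linear functional on $L^2(0,1)$. On $\{t_j<\infty\}$ and given $\mathcal F_{j-1}$, the variable $L(u[t_j])$ is therefore Gaussian with standard deviation at least $c2^{-j}|L(\chi_j[t_j])|$. Whatever its mean, for $\eta>0$ we obtain
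\begin{equation}\label{anti}
\mathbb P\big(t_j<\infty,\ |L(u[t_j])|<\eta2^{-j}|L(\chi_j[t_j])|\big)\le C\eta.
\end{equation}

Write $K=\sup_te^{bt}\Vert u[t]\Vert$. We first show that on $\{K<\infty\}$ there are almost surely infinitely many events. Suppose that $t_n<\infty=t_{n+1}$ and $K<\infty$. Since $z_{p+1}(t)\to\beta_{p+1}U_n/\mu_{p+1}$, we must have $U_n=0$. Since $\mu_1<b$, we must then have $z_1(t_n)=0$. But $\chi_{n+1,1}\ne0$, so $z_1(t_n)$ has positive variance given $\mathcal F_n$. This case thus has probability zero.

\textit{Proof of R1.} Apply \eqref{anti} with $L=\langle\cdot,\phi_1\rangle$ and $\eta=j^{-2}$. By the Borel--Cantelli lemma, almost surely on $\{K<\infty\}$ and for all large $j$,
\begin{equation}\label{z1}
|z_1(t_j)|\ge j^{-2}2^{-j}|\chi_{j1}|e^{-\mu_1t_j}.
\end{equation}
With \eqref{hid} and $|z_1(t_j)|\le Ke^{-bt_j}$, this bounds $bt_j-\Phi_j$ above by a multiple of $j$. That is \eqref{ren} with $P=0$, and Lemma \ref{L5} gives R1.

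\textit{Proof of R2.} Let the controller be clocked. For each $j$ and each $p$-tuple $(n_1,\dots,n_p)$ of positive integers, apply \eqref{anti} to the functional $\Lambda_j$ built from the dwell-times $g_{j+l}=n_lh$, with $\eta=(jn_1\cdots n_p)^{-2}$. These values of $\eta$ have a finite sum. By the Borel--Cantelli lemma, almost surely the event in \eqref{anti} fails for all large $j$ and all tuples at once. In particular it fails for the tuple that the controller goes on to choose.

On $\{K<\infty\}$, Lemma \ref{L4} applied to the realized schedule then gives, for all large $j$,
\[
e^{\Gamma_j}\le CK\,2^jj^2\prod_{l=1}^p(g_{j+l}/h)^2.
\]
If $p=1$, then $\Lambda_j$ is a multiple of $\langle\cdot,\phi_1\rangle$, and the same bound follows from \eqref{z1} and Lemma \ref{L4} without a clock. In both cases \eqref{lin} yields \eqref{ren} with $P=p$, and Lemma \ref{L5} gives R2. \hfill$\blacksquare$

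\end{document}
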